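# Invitation Incentives Are Almost Free in Large Random Housing Markets on Any Network

Claude

*Autonomous unpublished manuscript*

## Abstract

In a housing market on a social network, agents report their preferences and also decide which neighbors may join. No incentive compatible and individually rational mechanism is Pareto optimal in this model, and earlier work has responded by restricting who may trade with whom. We ask how much welfare the invitation incentive must cost.

For every $\varepsilon>0$ we give a randomized polynomial-time mechanism, Pool and Relay, that is incentive compatible and individually rational for all networks, all preferences and every outcome of its coins. If preferences are independent and uniformly random, then on every undirected network that connects $n\ge 2^{\mathrm{poly}(1/\varepsilon)}$ agents to the market, the expected average rank of the allocated items is at most $\varepsilon n$. The mechanism knows neither the network nor $n$. In contrast, mechanisms that trade only locally have average rank $\Omega(n)$ on a path, and no comparable guarantee is possible for worst-case preferences.

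## 1 Introduction

A housing market on a network starts with a few participants and grows by invitation [9, 16]. A larger market offers better items, but an invitee may take the item that her inviter would have received. Top Trading Cycles (TTC) [15] therefore gives agents a reason to hide their neighbors. In fact, no mechanism is incentive compatible (IC), individually rational (IR) and Pareto optimal [9, 16].

Song, Yang and Zhao [16] respond by requiring stability and optimality only for groups of mutual neighbors. Their mechanisms, Swap With Neighbors (SWN), Leave and Share (LS) and Connected Trading Cycles (CTC), are successive attempts to let agents benefit from the enlarged market. Properties of groups of neighbors say little about that benefit on a sparse network, so we measure it directly. With uniformly random preferences, an agent's own item has expected rank about $n/2$, and TTC would bring it down to about $\ln n$ [10]. Can an IC mechanism obtain nearly all of this gain, whatever the network is?

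We show that it can in large markets. An agent's invitations cannot affect who is at her own distance from the initial agents, so it is safe to run TTC within each distance layer. This settles shallow networks. The difficulty lies in long, narrow parts of a network. On a path, the earlier of any two agents decides whether the later one is present. She might also have several neighbors and pass on the invitation to just one, thereby choosing her own competitors.

Pool and Relay (PR) splits the agents into sparse random color classes, which trade separately. Within a class, agents who do not appear to be bottlenecks are pooled and trade by TTC. The others trade in long cycles that run forward along the network and return in one step. When an agent could choose between continuations of such a cycle, no cycle may bypass her. This rule gives exact IC. A structural lemma shows that, at a randomly chosen scale, the rule affects few agents in any graph.

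Our contributions are as follows.

- We prove that PR is IC and IR everywhere. Under uniformly random preferences, its expected average rank is at most $\varepsilon n$ on every undirected network with $n\ge 2^{\mathrm{poly}(1/\varepsilon)}$.
- We show that local trading cannot achieve this, and that some assumption on preferences is necessary.
- We show that the much simpler Layered Trading Cycles (LTC) has expected average rank $O(D\log n)$ under the same preferences when there are $D$ distance layers.

**Table 1.** Expected average rank under uniformly random preferences.

| Mechanism | IC | Expected average rank |
|---|---|---|
| TTC [15] | no | $\Theta(\log n)$ |
| Modified TTC [9] | on trees | $\Omega(n)$ on a path |
| SWN, LS [16, 17] | yes | $\Omega(n)$ on a path |
| LTC | yes | $O(D\log n)$ |
| PR | yes | at most $\varepsilon n$ on every undirected network, once $n\ge 2^{\mathrm{poly}(1/\varepsilon)}$ |

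The size threshold for PR is far beyond practical markets. The theorem determines what invitation incentives permit in the limit.

## 2 Related Work

Kawasaki et al. [9] formulate the housing market with invitations, prove the basic impossibility results and propose Modified TTC for trees. Zheng et al. [19] and Zhang and Tang [18] give other restrictions of TTC. Yang et al. [17] and Song et al. [16] treat general networks. The gain in rank is studied by simulation in [17, 18]. To our knowledge, no IC mechanism was previously proved to have small average rank on all networks.

Random housing markets without invitations are analyzed by Frieze and Pittel [8] and Knuth [10]. Kumar et al. [11] use these results to compute the gains from merging markets, and we normalize ranks much as they do. Che and Tercieux [6] study the payoffs of efficient mechanisms in large markets.

Several of our ingredients are borrowed. Trading by layers is used in diffusion auctions [12], and running TTC on separate segments goes back at least to Pápai [13]. Random partitions are a standard tool in impartial selection [3]. Our depth-first trading procedure resembles the stacks in [1] and [17]. The analysis uses patience sorting [2], Russo's formula (see [4]), a count of branch points in the spirit of Burton and Keane [5], and the familiar device of averaging over scales. We follow [7] for graph terminology.

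## 3 The Model

We use the model of [16]. There is a finite set $N$ of agents, labeled by positive integers, on an undirected network. Agent $i$ owns an item $h_i$. Her type $\theta_i=(\succ_i,r_i)$ consists of a strict preference over items and her set of neighbors. She reports $\theta_i'=(\succ_i',r_i')$ with $r_i'\subseteq r_i$. We say that $i$ *reports* $j$ if $j\in r_i'$, and *accepts* $j$ if $h_j\succ_i'h_i$.

A set $N_0\subseteq N$ of initial agents is given. An agent is *qualified* if she can be reached from $N_0$ along reported edges. A *diffusion matching mechanism* $\pi$ reallocates the items of the qualified agents among them, using only their reports. Everyone else keeps her item.

**Definition 3.1 (IR and IC).** A mechanism is IR if $\pi_i(\theta_i,\theta'_{-i})\succeq_i h_i$ for all $i,\theta_i,\theta'_{-i}$. It is IC if $\pi_i(\theta_i,\theta'_{-i})\succeq_i\pi_i(\theta_i',\theta'_{-i})$ for all $i,\theta_i,\theta'_{-i}$ and all reports $\theta_i'$ available to $i$. A randomized mechanism is IR or IC if it is so for every outcome of its coins.

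Let $Q$ be the set of qualified agents under truthful reports. The *market size* is $n=|Q|$. It matters that $n$ is unknown: a designer who knew $n$ could run TTC and cancel all trade if anyone were missing. Our mechanisms use neither $n$ nor $|N|$.

**Definition 3.2 (Loss).** Preferences are *random* if they are independent and uniformly distributed. The *loss* of an agent in $Q$ is the rank of her allocated item among the $n$ items of $Q$, divided by $n+1$. For a fixed network, $\Lambda(\pi)$ is the expected average loss under random preferences and truthful reports.

We use two facts about random preferences.

**(F1)** Given an agent's relative order on a fixed set of $t$ items, her $i$-th favorite in the set has expected loss $i/(t+1)$.

This holds because each other item is equally likely to fall in each of the $t+1$ gaps. Knuth [10] proves that TTC on $t$ agents has expected rank sum $(t+1)\sum_{i\le t}1/i-t$. Together with (F1), this gives the second fact.

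**(F2)** TTC on a set of $t$ agents chosen independently of the preferences has expected total loss at most $1+\ln t$.

We also use that TTC on a fixed set of agents is IR and strategy-proof [14]. All constants hidden in $O(\cdot)$ are absolute.

## 4 The Boundaries

We first rule out two natural approaches: trading locally, and seeking a guarantee at every preference profile.

### 4.1 Local Trading

Call an allocation on a path *local* if at most one item crosses each edge in each direction. Suppose the only initial agent is an endpoint. Then SWN, LS and Modified TTC produce local allocations, because each of their cycles is an interval in which all items but one move one step in a common direction. Connected cycles with exclusive paths, on which CTC is based, are also local.

**Theorem 4.1.** A mechanism whose allocations on a path are always local has $\Lambda\ge 1/160$ on that path.

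*Proof.* A local allocation is determined by which edges are crossed and by whether each item moves left, moves right or stays. So there are at most $6^n$ local allocations. For a fixed allocation, the ranks are independent and uniform. They sum to at most $n^2/40$ with probability $\binom{\lfloor n^2/40\rfloor}{n}n^{-n}\le(e/40)^n$. Since $6e/40<1/2$, with probability at least $1/2$ every local allocation has average rank above $n/40$. ∎

### 4.2 Worst-Case Preferences

The next result amplifies the three-agent example of [9, 16].

**Theorem 4.2.** For every IC and IR mechanism, possibly randomized, there are arbitrarily large markets and fixed preferences with the following property. In expectation, at least $n/4$ agents can be arranged in disjoint pairs whose members would both gain more than $n/4$ ranks by swapping.

*Proof.* Take $t$ isolated initial agents who rank their own items first, and call their items *fillers*. Add $t$ gadgets, each with agents $a,b,c$ and with $a$ initial. Agents $b$ and $c$ rank $h_a$ first, then the fillers, then their own item. There are two types of gadget.

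- Type I has only the edge $ab$, and $a$ ranks $h_c$, $h_b$, the fillers, and then $h_a$.
- Type II has edges $ab$ and $bc$, and $a$ ranks $h_c$, the fillers, and then $h_a$.

By IR, the only possible trade is the swap of $a,b$ in type I, and of $a,c$ in type II.

Fix the coins and all gadgets but one. Suppose that this gadget trades under both types. Give it the edges of type II and the preferences of type I. By IC, $b$ receives $h_a$, since she could leave out $c$. Also $a$ receives $h_c$, since she could report as in type II. Then IR forces $c$ to receive $h_a$, a contradiction.

Hence, if types are drawn independently and uniformly, each gadget fails to trade with probability at least $1/2$. For some fixed choice of types, at least $t/2$ gadgets fail in expectation. Each contains a pair whose members would gain more than $t\ge n/4$ ranks. ∎

## 5 The Mechanisms

We present LTC, then a trading procedure for agents arranged in a line, and then PR. Proofs not given here are in Appendix A.

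### 5.1 Layered Trading Cycles

**Definition 5.1 (LTC).** Partition the qualified agents into layers by their distance from $N_0$ in the reported graph. Run TTC within each layer.

**Proposition 5.2.** LTC is IC and IR. If the network has $D$ layers, then $\Lambda(\mathrm{LTC})\le D(1+\ln n)/n$.

*Proof.* The edges reported by an agent at distance $d$ do not affect which agents are at distance $d$. So she faces TTC on a fixed set. The bound follows from (F2). ∎

### 5.2 Team Relay

From now on, fix an integer $k\ge16$, the accuracy parameter. Put $d=k^3$, $w=k^4$ and $m=(k+5)w$. A *team* is a sequence of $m$ agents. It is cut into consecutive *tiers* $V_0,\dots,V_{k+1}$, where the last tier has $4w$ agents and every other tier has $w$.

> **Team Relay**
>
> For each of the first $w-2d$ agents $s\in V_0$ in turn, call Ask$(s)$.
>
> The call Ask$(y)$ marks $y$ as used and proceeds as follows.
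>
> 1. If $y$ is in the last tier, it succeeds exactly when $y$ accepts $s$. In that case $y$ takes $h_s$.
> 2. Otherwise, it calls Ask on the unused agents of the next tier whom $y$ accepts, best first. At the first success, $y$ takes that agent's item and Ask$(y)$ succeeds. If there is no success, Ask$(y)$ fails.

One success makes all pending calls succeed, and these calls form a trading cycle. Agents on no cycle keep their items. Only the last tier has no real choice, and it is a small part of the team.

**Lemma 5.3.** On a fixed team, Team Relay is IR and strategy-proof. Under random preferences, its expected total loss is $O(m/k)$.

### 5.3 Pool and Relay

Put $K=k^{13}$, $\ell=k^{12}$ and $p_j=K^{-4j}$. Add an organizer $o$ with label $0$, who never trades. By convention, $o$ and each initial agent report each other.

**The coins.** Draw a *scale* $j$ uniformly from $\{1,\dots,K^2\}$. Then make the following independent choices.

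- Each agent becomes a *bystander* with probability $2p_{j+1}$. Otherwise she receives one of $1/p_j$ colors uniformly at random.
- Each agent receives a uniform *priority* in $[0,1]$. Priorities are taken to be distinct.
- Each agent, and $o$, is *flagged* with probability $1/\ell$.

Bystanders keep their items, and each color trades only within itself. Fix a color. Let $X$ be its set of qualified agents, and let $Y$ be the set of qualified bystanders.

**Definition 5.4 (Tunnels).** Consider $o$ and the qualified agents outside $X\cup Y$, and join two of them if they report each other. The components of this graph are *regions*.

A *contact* of a region $R$ is an agent of $X$ reported by a member of $R$. A region with at least two contacts is a *tunnel*. A *separator* of contacts $y,z$ is a member of $R$ that lies on every path in $R$ from a member reporting $y$ to a member reporting $z$. The *ends* of a tunnel are the two distinct contacts with the most separators, with ties broken by label. A tunnel is a *barrier* if its smallest member is flagged.

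An agent *holds* a tunnel if she is one of its ends and reports one of its members. She is a *junction* if she holds at least three tunnels.

If one member of a region is qualified, all are. Hence the reports of $X$ affect which regions are present, but not their members, contacts, ends or status as barriers.

For example, consider a long path with a leaf attached to every vertex. The agents of $X$ on the path cut it into tunnels and are usually their ends. The agents of $X$ among the leaves are usually just contacts. PR arranges the former in teams and pools the latter.

**Definition 5.5 (Cells and relays).** Let $y_0$ be an end of a tunnel $R_0$. The *cell* of $(R_0,y_0)$ consists of the agents reachable from $y_0$ by the following steps: move from an agent to the other end of a non-barrier tunnel, other than $R_0$, that she holds.

A *link* is a non-barrier tunnel other than $R_0$ that both its ends hold. An *exit* is a barrier other than $R_0$. A *trader* is an agent of the cell who holds at least two tunnels and has not yet been opened by the mechanism below.

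If $y_0$ holds $R_0$, a *route* is a path of distinct agents that starts at $y_0$, follows links, and ends at an agent holding an exit. Otherwise there are no routes.

A *relay* is a subsequence $z_1,\dots,z_t$ of a route, with $t\ge2$, that consists of traders, has increasing priorities, and contains every junction of the route. To execute it, give each $z_i$ the item of $z_{i+1}$, and give $z_t$ the item of $z_1$.

Suppose that a route exists. Start at $y_0$ and follow links, without turning back, until a junction is reached or no link is left. Since a non-junction holds at most two tunnels, this path is unique and does not repeat an agent. We call it the *stem*. If it ends at a junction $v$, we call $v$ the *pivot*, and every route begins with the stem. Otherwise the stem is the only route.

When there is a pivot, we describe the relays by a directed graph. A *leg* is a path along links that starts at a junction of the cell and has no junction in its interior. We use only two kinds.

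- An *inner leg* ends at a junction of higher priority.
- A *final leg* ends at a non-junction holding an exit. A junction holding an exit also forms a final leg by herself.

The *pointing graph* $F$ has the traders as vertices. It has a *forward arc* $y\to z$ if $y$ precedes $z$ on the stem or on a leg and has lower priority. It has a *closing arc* $y\to z$ if $y\ne z$, $y$ is on a final leg, and $z$ is on the stem.

**Lemma 5.6.** The cycles of $F$ are exactly the relays. In particular, they all contain the pivot.

> **Cell Trading**
>
> 1. If there is no route, nobody trades.
> 2. If there is a route but no pivot, go through the traders on the stem in order. Append each to the first pile whose last agent has lower priority, or start a new pile if there is none. Cut each pile into consecutive teams, leaving fewer than $m$ agents over. Run Team Relay on each team.
> 3. Otherwise, let $v$ be the pivot. If $v$ is not a trader, nobody trades. If she is, call a trader *viable* if she is $v$ or has a path to $v$ in $F$ on which each agent accepts the next. Starting at $v$, let each agent pick her favorite viable successor among those she accepts, until $v$ is picked. Execute this cycle. If $v$ has no such successor, nobody trades.

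Every executed cycle is a relay. Step 3 serves few agents, and its purpose is to protect incentives. By hiding tunnels, a junction might turn the cell into one without a pivot. Step 3 already offers her everything she could obtain that way.

The full mechanism explores *objects*, which are the regions and the agents of $X\cup Y$. An object is *invited* once it, or one of its members, is reported by an opened agent or by a member of an opened region.

> **Pool and Relay (PR)**
>
> For each color, open the region of $o$ and repeat the following.
>
> 1. Open invited regions and bystanders until none remains unopened.
> 2. If some opened tunnel has an unopened end, let $R_0$ be the one with the smallest member. For each of its two ends $y_0$ in label order, run Cell Trading on the cell of $(R_0,y_0)$ and then open all agents of that cell. Return to step 1.
> 3. Otherwise, the invited unopened agents of $X$ form a *pool*. If it is empty, stop. If not, run TTC on it, open its agents, and return to step 1.

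An agent can trade only in the first pool or cell that contains her, so the outcome is an allocation.

**Theorem 5.7.** For every $k\ge16$ and every outcome of the coins, PR is an IC and IR diffusion matching mechanism. It runs in time polynomial in $k$ and the size of the reports.

**Theorem 5.8 (Main theorem).** There is an absolute constant $C$ such that, for every $k\ge16$ and every undirected network with market size $n\ge 2^{k^{28}}$, the loss under random preferences satisfies
$$\Lambda(\mathrm{PR})\le C/k .$$

The proof needs two lemmas about truthful reports. Let $G$ be the connected graph on $Q\cup\{o\}$. The *tunnel graph* of a color is the multigraph on $X$ in which each tunnel joins its two ends. A *thread* is a path in this graph whose interior vertices have degree two. Let $\tau(X)$ be the least number of threads that partition its edges.

**Lemma 5.9 (Structure).** If $n\ge K^{4K^2+1}$, then $\mathbb E\sum_X\tau(X)=O(n/K)$, where the sum is over colors.

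**Lemma 5.10 (Pools).** Fix a spanning tree of $G$, and let $\eta(X)$ be the number of its edges within $X$. The color has at most $1+|Y|+\eta(X)+\tau(X)$ pools.

*Proof of Theorem 5.8.* Since $k\ge16$, we have $n\ge 2^{k^{28}}\ge K^{4K^2+1}$. In particular, $1/p_j\le n/K$. Pools and cells depend on neither priorities nor preferences. Condition on the scale, the bystanders and the colors, and consider one color with a partition into $\tau=\tau(X)$ threads.

*Pooled agents.* We have $1+\ln t\le 2\sqrt t\le t/k+k$. By (F2) and Lemma 5.10, the pooled agents have expected total loss at most
$$|X|/k+k\,(1+|Y|+\eta(X)+\tau).$$

*Agents near the ends of threads.* Every agent is eventually opened, so every agent of $X$ who is not pooled lies on a thread. A *stretch* is the set of agents between two successive barriers of a thread. Tunnels are barriers independently with probability $1/\ell$. So in expectation at most $2\ell\tau$ agents lie on a thread but in no stretch. We charge each a loss of $1$.

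*Agents in stretches.* There are at most $|X|+\tau$ tunnels, and hence at most $(|X|+\tau)/\ell$ stretches in expectation. A cell that meets a stretch lies within it. Consider the first time step 2 of PR chooses a tunnel with an end in a given stretch. At most two resulting cells cover the stretch. Each has a route through all its agents and no pivot. Thus all agents of the stretch who were not pooled are traders in these cells.

In such a cell with $t$ traders, the number of piles is at most the length of the longest decreasing subsequence of priorities. This length is at least $r$ with probability at most $\binom tr/r!\le(e^2t/r^2)^r$, so its expectation is $O(\sqrt t)$. By Lemma 5.3, the cell has expected total loss
$$O(t/k+m\sqrt t)=O(t/k+m^2k).$$

*Summation.* Since $m^2k/\ell=O(1/k)$, the color has expected total loss
$$O\big(|X|/k+k(1+|Y|+\eta(X))+\ell\,\tau(X)\big).$$
At every scale,
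$$\mathbb E\sum_X\big(1+|Y|+\eta(X)\big)\le 1/p_j+2nK^{-4}+p_jn=O(n/K).$$
Lemma 5.9 gives $\ell\,\mathbb E\sum_X\tau(X)=O(n/k)$. The bystanders lose at most $\mathbb E|Y|\le n/K$. The total is $O(n/k)$. ∎

The theorem yields approximate stability and optimality for all coalitions, whether or not they are connected.

**Corollary 5.11.** Under the assumptions of Theorem 5.8, let $\delta>0$. With probability at least $1-2C/(k\delta^2)$, no reallocation of the market's items improves $\delta n$ agents by $\delta n$ ranks each.

*Proof.* Such a reallocation requires an average loss of at least $\delta^2/2$. Apply Markov's inequality. ∎

## 6 Conclusion

Exact invitation incentives rule out Pareto optimality. In large markets with uniformly random preferences, however, they need cost only an arbitrarily small share of the gains from trade, on any undirected network.

Three questions remain open. The first is whether the size threshold can be polynomial in $1/\varepsilon$. Ours is exponential because of the choice among scales. The second is whether the guarantee can be combined with exact stability for groups of neighbors [16], which PR does not provide. The third is what can be achieved when preferences are correlated.

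## A Formal Proofs for the Mechanisms

### A.1 Team Relay

*Proof of Lemma 5.3.* IR is immediate.

**Incentives.** An agent $y$ is asked at most once, and her report is not read before then. If she is in the last tier, she chooses between $h_s$ and her own item.

Otherwise, call an unused agent in a later tier *available* if she starts a sequence of unused agents through consecutive tiers in which each accepts the next and the last, in $V_{k+1}$, accepts $s$. By induction from the last tier, a call succeeds exactly when its agent is available, and a failed call uses only unavailable agents. Failed calls therefore do not change availability. So a truthful $y$ receives her favorite among her own item and the items of the available agents in the next tier. No report gives her anything outside this set.

**Loss.** Stop observing the process as soon as one of $V_1,\dots,V_k$ has had $d$ failures, or $V_{k+1}$ has had $3w$ calls. Each tier has at most $w-2d$ successful or pending calls. So before the stop, every tier after $V_0$ has at least $d$ unused agents. Below we count only failures up to the stop.

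We claim that, given the history, a new call fails with probability at most $1/2$ in the last tier and at most $2/d\le1/2$ elsewhere. The first bound holds because the agent's preference has not been read. For the second, use backward induction. Suppose $y$ faces $r\ge d$ unused agents. Reveal her relative order on their items and her own. Her own item is in position $t+1$ with probability $1/(r+1)$, and she then fails only after $t$ failed calls. So she fails with probability at most $\sum_t2^{-t}/(r+1)\le2/d$.

By Markov's inequality, a given tier among $V_1,\dots,V_k$ causes the stop with probability at most $2w/d^2=2/k^2$. Calls in the last tier succeed independently with probability $1/2$, and at most $w$ succeed. By Chebyshev's inequality, that tier causes the stop with probability at most $3/w$. The stop thus occurs with probability at most $3/k$, and contributes at most $3m/k$ to the expected loss.

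Now count the loss on the event that there is no stop. An asked agent outside the last tier who makes $t$ failed calls receives her $(t+1)$-st favorite among $r+1$ items. Only her relative order on these items is ever read, and $\mathbb E(t+1)\le2$. By (F1), she contributes at most $2/d$.

In each of $V_0,\dots,V_k$, the number of unasked agents is at most $2d$ plus the number of failures in $V_0$. This contributes at most $2d+2w/d$ per tier. The last tier contributes at most $4w$. The total is at most
$$3m/k+(k+1)(2d+4w/d)+4w=O(m/k).\qquad∎$$

### A.2 Incentives in Pool and Relay

*Proof of Lemma 5.6.* Cut the route of a relay at its junctions. They all belong to the relay and have increasing priorities. So the pieces are the stem, some inner legs, and a final leg. Consecutive members of the relay lie on a common piece, the first lies on the stem, and the last lies on the final leg. Hence the relay is a cycle of $F$.

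For the converse, note that a non-junction lies on at most one of the stem and the legs. Indeed, she holds at most two tunnels, so the piece through her is determined, and its endpoints determine its kind and direction.

Forward arcs increase priority, so a cycle of $F$ contains a closing arc. Every closing arc leads to the stem, which can be left only through $v$. So the cycle contains $v$ and exactly one closing arc. Its forward arcs run along the stem to $v$, then along inner legs from junction to junction, and end on a final leg. These junctions are distinct, and the pieces share no non-junction. The pieces therefore form a route, all of whose junctions are on the cycle. ∎

*Proof of Theorem 5.7.* PR reads only qualified reports. Each agent receives her own item or one she reported as better, so PR is IR. Only colors that occur need to be processed. Regions, ends, cells, legs and viability are found by graph searches, since a leg is determined by its start and its first link. This gives the running time.

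For IC, fix the coins and all reports except that of an agent $x$. She cannot affect her own qualification, so assume that she is qualified and has a color. Compare her truthful report with a deviation.

By the remark after Definition 5.4, the tunnels held by another agent of her color do not depend on her report. Whether a cell contains $x$ does not depend on the tunnels that $x$ holds. A cell without $x$ does not depend on them at all. Hence the two runs for her color open the same objects until $x$ is first placed in a pool or a cell.

If it is a pool, it is the same pool in both runs, and TTC is strategy-proof.

Otherwise, both runs use the same $(R_0,y_0)$ and have opened the same agents. By IR, we need only consider a deviation that executes a relay $B$ giving $x$ an item $h_z\succ_xh_x$. Call a relay *acceptable* if each member accepts her successor. We make two observations.

**(a) $B$ is an acceptable relay in the truthful run.** The deviation can only shrink the set of tunnels held by $x$. So every route and trader of the deviating run is also one in the truthful run. The only agent who may be an additional junction is $x$, and she belongs to $B$.

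**(b) An acceptable relay $A$ of the truthful run with $x\notin A$ is an acceptable relay in the deviating run.** This is clear if $x$ holds the same tunnels in both runs. Otherwise, $x$ holds at least two tunnels when deviating, because she trades, and so she is a junction when truthful. The route of $A$ then avoids $x$ and is unaffected by her report.

By (a), $x$ lies on a route of the truthful run. There are three cases for that run.

*There is no pivot.* Then $x$ is not a junction, so she holds the same two tunnels in both runs. The teams are the same, and Lemma 5.3 applies.

*The pivot is $x$.* By (a) and Lemma 5.6, $z$ is a viable successor of $x$. So $x$ receives $h_z$ or better.

*The pivot is $v\ne x$.* Either $x$ is off the stem, or she is a non-junction and holds the same tunnels in both runs. So both runs have the same stem and pivot. By (a), the truthful run executes some relay $A$. If $x\in A$, she receives $h_z$ or better, since $z$ is a viable successor.

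Suppose $x\notin A$. By (a) and (b), both $A$ and $B$ are acceptable cycles of the pointing graph in both runs. Follow them from $v$ to the first agent $u$ at which their successors differ. Since $u\in A$, we have $u\ne x$. Both successors are viable and accepted by $u$ in both runs. Yet $u$, with the same report, picks a different one in each run. This is a contradiction. ∎

### A.3 The Number of Pools

*Proof of Lemma 5.10.* When a pool is formed, its members are the only invited objects that are unopened. Under truthful reports, every end holds its tunnel. So at that moment the tunnels of each component of the tunnel graph are either all opened or all unopened.

Consider two consecutive pools, and the moment when the first is formed. Follow the spanning tree from $o$ toward a member of the second. Let $z$ be the first agent of $X\cup Y$ on this path who is not yet invited. The vertex just before $z$ is unopened or lies in an unopened region.

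If that vertex is in $X\cup Y$, it is invited, so it belongs to the first pool. Otherwise it lies in an unopened region $R$, which does not contain $o$. The path enters $R$ from an invited agent of $X\cup Y$. She is unopened, since $R$ is not invited, so she belongs to the first pool.

Thus at least one of the following happens between the two pools.

- The bystander $z$ is opened.
- The agent $z\in X$, whose parent in the tree is in $X$, becomes invited.
- The region $R$, which has two contacts, is opened.

These events account for at most $|Y|$, $\eta(X)$ and $\tau(X)$ pairs of consecutive pools, respectively. The last bound holds because each component of the tunnel graph accounts for at most one pair. ∎

### A.4 The Structure of the Tunnel Graph

Let $Z\subseteq Q$ and let $S$ be a positive integer. For an agent $y\notin Z$, let $\sigma(y)$ count the components of $G-Z-y$ that are adjacent to $y$ and have at least $S$ vertices. Call $y$ a *$(Z,S)$-neck* if $\sigma(y)\ge2$.

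Choose a root in each component of $G-Z$. A *branch* of a neck $y$ is a component counted by $\sigma(y)$ that does not contain the root. Thus $y$ has at least $\sigma(y)-1$ branches, and she is the only neighbor of each of them in $G-Z$.

Let $A,A'$ be branches of distinct necks $y,y'$. If $y\in A'$, then $y'\notin A$, since two vertices cannot each separate the other from the root. The connected set $A\cup\{y\}$ then lies in $A'$. If $y\notin A'$ and $y'\notin A$, then $A$ and $A'$ are disjoint. Otherwise a path from the root to a common vertex would pass through both necks, and the later neck would lie in the branch of the earlier one.

So the branches form a forest under inclusion, with at most $(n+1)/S$ leaves. The branches of one neck are siblings or are all roots. Hence
$$\sum_y(\sigma(y)-2)_+\le(n+1)/S.\tag{1}$$

A *chain* is a maximal sequence $A_1\supset\dots\supset A_t$ in which each branch is the only child of the preceding one. The chains partition the branches, and there are at most $2(n+1)/S$ of them. Write $c_i$ for the neck of $A_i$, and put $P_i=A_{i-1}\setminus A_i$ for $i\ge2$. The forest structure gives the following properties for $i\ge2$.

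- The sets $P_i$, over all chains, are pairwise disjoint.
- The only neck in $P_i$ is $c_i$, and she occurs in no other chain.
- A path within $P_i\cup\{c_{i-1}\}$ joins $c_{i-1}$ to $c_i$.

Let $Z_u$ contain each agent independently with probability $u\le1/2$. Let $f(u,S)$ be the expected number of $(Z_u,S)$-necks, divided by $n$.

**Lemma A.1.**

1. Let $u'\le u$ and $S'\ge S$, and obtain $Z_u$ by adding agents independently to $Z_{u'}$. In expectation, at most $3Sun$ of the $(Z_{u'},S')$-necks fail to be $(Z_u,S)$-necks. In particular, $f(u',S')\le f(u,S)+3Su$.
2. The expected number of components of $G-Z_u$ with at least $S$ vertices is at most
$$1+\frac{u}{1-u}\Big(n\max_{u'\le u}f(u',S)+\frac{n+1}{S}\Big).$$
3. The expected number of components of $G-Z_u$ with at most $S$ vertices and at least two neighbors in $Z_u$ is at most $(n+1)Su^2$.

*Proof.* (1) For a $(Z_{u'},S')$-neck $y$, choose a connected set of $S$ vertices adjacent to $y$ in each of two components counted by $\sigma(y)$. If neither these vertices nor $y$ are added, then $y$ is a $(Z_u,S)$-neck. This fails with probability at most $(2S+1)u$.

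(2) Let $M(Z)$ be the number in question. Then $M(\emptyset)\le1$, and adding $y$ to $Z$ increases $M$ by at most $(\sigma(y)-1)_+$. Differentiating the product measure gives
$$\frac{\mathrm d}{\mathrm du}\mathbb E M(Z_u)=\frac1{1-u}\,\mathbb E\sum_{y\notin Z_u}\big(M(Z_u\cup\{y\})-M(Z_u)\big).$$
By inequality (1), this is at most $(nf(u,S)+(n+1)/S)/(1-u)$. Now integrate.

(3) Explore the component of a vertex, testing neighbors for membership in $Z_u$ one at a time. If the component has at most $s$ vertices and at least two neighbors in $Z_u$, then two of the first $s+1$ tests are positive. So this event has probability $q_s\le\binom{s+1}2u^2$. The vertex contributes
$$\sum_{s\le S}\frac{q_s-q_{s-1}}s=\frac{q_S}S+\sum_{s<S}\frac{q_s}{s(s+1)}\le Su^2$$
to the expected number of such components. ∎

*Proof of Lemma 5.9.* The idea is that, at most scales, nearly all necks are also necks at the next scale. Those necks form a few long chains, and nearly all tunnels follow these chains.

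**Step 1: Comparing two scales.** Put $S_j=K^{4j-2}$ and $\varphi_j=f(2p_j,S_j)\in[0,1]$. Define
$$\Delta_j=\varphi_j-\varphi_{j+1}+12K^{-2}.$$
Lemma A.1(1) shows that $\Delta_j\ge0$. By telescoping, the average of $\Delta_j$ over $j\in\{1,\dots,K^2\}$ is at most $13K^{-2}$.

Fix a scale $j$ and a color. Write $p=p_j$, $S=S_j$ and $T=KS$. Then $pS=K^{-2}$, $pT=K^{-1}$ and $pn\ge K$. The set $X\cup Y$ is distributed as $Z_u$ for some $u\le p(1+2K^{-4})$.

Let $W$ be the set of $(X\cup Y,S)$-necks, and let $W'$ be the set of $(Y,S_{j+1})$-necks. Then $\mathbb E|W'|=n\varphi_{j+1}$. By Lemma A.1(1), $f(u',S)\le\varphi_j+6K^{-2}$ for all $u'\le2p$, and
$$\mathbb E|W\setminus W'|=\mathbb E|W|-\mathbb E|W'|+\mathbb E|W'\setminus W|\le n\Delta_j.\tag{2}$$

Call a region *large* if it has at least $S$ vertices, and let $M$ be the number of large regions. By Lemma A.1(2),
$$\mathbb E M\le pn\,(\varphi_j+O(1/K)).\tag{3}$$
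By Lemma A.1(3), the expected number of tunnels that are not large is $O(pn/K^2)$.

**Step 2: Sampling the chains.** Condition on $Y$, and form the chains for $(Y,S_{j+1})$. There are $O(pn/K^2)$ chains. Each agent outside $Y$ now belongs to $X$ independently with probability $p$.

In a chain of length $t$, call $c_i$ *clean* if $T+2\le i\le t-T$ and
$$X\cap(P_{i-T}\cup\dots\cup P_{i+T})=\{c_i\}.$$
The range of $i$ excludes at most $2T+1$ necks per chain. Each vertex lies in at most $2T+1$ of the displayed unions. So the expected number of clean necks is at least
$$p\big(|W'|-(2T+1)\,O(pn/K^2)\big)-p^2(2T+1)(n+1)=p|W'|-O(pn/K).$$

A *span* is a pair $c_a,c_b$ of successive clean necks in a chain, with $a<b$. Let $L$ be the number of spans. It is at least the number of clean necks minus the number of chains. Removing the conditioning and using (3), we obtain
$$\mathbb E(M-L)\le pn\,(\Delta_j+O(1/K)).\tag{4}$$

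**Step 3: Most spans are connected.** A span has $b-a>T$. Its *interior* is $(P_{a+1}\cup\dots\cup P_b)\setminus\{c_b\}$. Interiors of distinct spans are disjoint. The only neighbors of the interior in $G-Y$ are $c_a$ and $c_b$, so any region meeting it lies within it.

By cleanness, $c_{a+1},\dots,c_{a+T}$ lie in one region adjacent to $c_a$. Likewise, $c_{b-T},\dots,c_{b-1}$ lie in one region adjacent to $c_b$. Both regions are large. Call the span *broken* if they differ. Every interior contains a large region, and a broken one contains two. Hence at most $M-L$ spans are broken.

**Step 4: Most spans have the right ends.** An unbroken span gives a tunnel $R$ with contacts $c_a$ and $c_b$. These contacts have at least $b-a-1$ separators, namely $c_{a+1},\dots,c_{b-1}$. Call the span *misread* if the ends $\{y,z\}$ of $R$ differ from $\{c_a,c_b\}$. By the choice of ends, $y$ and $z$ also have at least $b-a-1$ separators.

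Give $c_a$ position $a$, and give each vertex of $P_i$ position $i$. Let $i\le i'$ be the positions of $y$ and $z$ in a misread span. One of them lies in the interior, so by cleanness its position is strictly between $a+T$ and $b-T$. Thus $i'-i\le b-a-T-1$.

Take a path from $y$ to $z$ whose interior is nonempty and lies in $R$. It contains all their separators. A branch has only one neighbor in $G-Y$, so this path cannot enter $A_{i'}$. For the same reason, if $i>a$ it stays within $A_{i-1}\cup\{c_{i-1}\}$. It therefore contains at most $i'-i+2\le b-a-T+1$ members of $W'$. So at least $T-2$ separators are outside $W'$.

Now consider a separator, other than $o$, with at least $S$ separators before it and at least $S$ after it on the path. The two parts of the path in $R$ lie in different components once this separator is deleted. So it belongs to $W$. Hence $R$ contains at least $T-2S-3\ge T/2$ members of $W\setminus W'$. By (2), the number $J$ of misread spans satisfies
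$$\mathbb E J\le 2n\Delta_j/T=2pnK\Delta_j.\tag{5}$$

**Step 5: Counting threads.** Call a tunnel *proper* if it comes from a span that is neither broken nor misread. There are at least $L-(M-L)-J$ proper tunnels, and all are large. So at most $2(M-L)+J$ large tunnels are improper.

The proper tunnels form vertex-disjoint paths in the tunnel graph. The number of these paths is at most the number of chains plus $(M-L)+J$. Cut the paths at the ends of all improper tunnels, and let each improper tunnel be a thread by itself. The result is a partition into threads, and each improper tunnel adds at most three to their number.

Combining (4), (5) and the bounds on chains and on tunnels that are not large gives
$$\mathbb E\,\tau(X)=O\big(pn\,(K\Delta_j+1/K)\big).$$
Summing over the $1/p$ colors and averaging over $j$ yields $\mathbb E\sum_X\tau(X)=O(n/K)$. ∎
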